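\documentclass[11pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\onecolumn

\newcommand{\ab}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\cb}{{\mathbf c}}
\newcommand{\eb}{{\mathbf e}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\zb}{{\mathbf z}}
\newcommand{\gammab}{{\boldsymbol\gamma}}
\newcommand{\Fd}{{\mathbb F}}
\newcommand{\Rd}{{\mathbb R}}
\newcommand{\Pd}{{\mathbb P}}
\newcommand{\Qd}{{\mathbb Q}}
\newcommand{\Ed}{{\mathbb E}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Zc}{{\mathcal Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Joint Sparse Recovery at the Algebraic Bound for Every Sensing Matrix: A Threshold at Half Rank}
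\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal matrix with $k$ nonzero rows and rank $r$ is determined by its measurements if every $q\ge 2k-r+1$ columns of the sensing matrix are linearly independent. MUSIC reaches this algebraic bound when $r=k$. We ask how much rank an efficient algorithm needs in order to reach it for all sensing matrices at once. Building on the subspace penalty of Ye, Kim and Bresler, we give a stable algorithm that needs neither near-isometry nor incoherence of the sensing matrix. It uses instead a deterministic condition on the sources, which Gaussian sources with arbitrary powers and temporal correlation satisfy with high probability. For such sources it finds the support, as a member of a list if the solution is not unique, whenever $1/(k-r)>1/k+1/(q-r)$ holds with a fixed margin. If $r$ is proportional to $k$ and there are $n$ columns, the running time is polynomial for $n=O(k)$ and quasi-polynomial in general. In particular, the algebraic bound is attained for all $r\ge(1/2+\delta)k$. Conversely, when $r$, $k-r$ and $q$ are proportional to $k$, the inequality fails and $n\gg k^2$, we construct solvable instances that no sum of functions of $k^{1/4}$ columns can separate from unsolvable ones. In this restricted sense the threshold is exact, and the algebraic bound is out of reach below half rank.
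\end{abstract}

\begin{IEEEkeywords}
Joint sparse recovery, multiple measurement vector problem, spark, subspace penalty, rank defect, robust subspace recovery, computational threshold
\end{IEEEkeywords}

\section{Introduction}

In the multiple measurement vector (MMV) problem, $N$ sparse vectors with a common support are observed through one sensing matrix. Given $A\in\Fd^{m\times n}$ and $Y\in\Fd^{m\times N}$, where $\Fd$ is the real or complex field, the noiseless problem is
\begin{equation}\label{eq:mmv}
\text{minimize } \|X\|_0\quad\text{subject to } AX=Y,
\end{equation}
where $\|X\|_0$ counts the nonzero rows of $X$. Suppose that a solution has $k$ nonzero rows and rank $r$, and that every $q$ columns of $A$ are linearly independent. Then it is the unique sparsest solution provided that
\begin{equation}\label{eq:alg}
q\ge 2k-r+1 .
\end{equation}
This algebraic bound goes back to Feng and Bresler \cite{feng} and Chen and Huo \cite{chenhuo}, and it cannot be weakened \cite{davies}. It asks nothing of $A$ beyond linear independence.

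For $r=k$, MUSIC attains \eqref{eq:alg} for every such $A$ \cite{feng}. For $r<k$, compressive MUSIC \cite{csmusic} and subspace-augmented MUSIC \cite{samusic} need $k-r$ elements of the support to start from. These are found by an exhaustive search over $\binom{n}{k-r}$ sets, or by a greedy method whose guarantee requires a random sensing matrix or a small restricted isometry constant; see also \cite{ssmp}. Multiple sparse Bayesian learning (M-SBL) \cite{wipfrao} works well in practice on badly conditioned matrices. Its guarantees in \cite{wipfrao,khanna}, however, concern sources with orthogonal rows or the global minimizer of a nonconvex cost. For a single measurement vector, Chandrasekaran {\em et al.} \cite{cms} allow an arbitrary matrix, but they need a random support and a number of rows polynomial in $k$.

Ye, Kim and Bresler \cite{ykb} proved that under \eqref{eq:alg} the support is the unique minimizer of $\rank(Q^*A_I)$ over sets $I$ of $k$ columns, where $Q$ spans the orthogonal complement of the range of $Y$. They proposed to minimize this rank directly, by inserting a proxy for it into M-SBL. The resulting subspace-penalized sparse learning (SPL) algorithm performed best in their experiments, but its convergence guarantee is local. This leaves open whether the criterion can be minimized efficiently, for all the matrices to which it applies, when a constant fraction of the rank is missing.

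In this paper we show that the answer is governed by the inequality
\begin{equation}\label{eq:thr}
\frac1{k-r}>\frac1k+\frac1{q-r},\qquad\text{equivalently}\qquad r(q-r)>k(k-r).
\end{equation}
Our first result is an algorithm, {\em pivoted SPL}, with a deterministic and stable guarantee (Theorem~\ref{thm:main}). It requires the linear dependencies among the rows of $X$ to be spread over many rows. Gaussian sources have this property with high probability. For them the algorithm works whenever \eqref{eq:thr} holds with a fixed margin, even if $A$ and the support are chosen with knowledge of the sources (Corollary~\ref{cor:main}). If $r$ is proportional to $k$, the search over $\binom n{k-r}$ sets is replaced by one over $n^{O(\log(n/k))}$ sequences. The conditioning of $A$ enters the running time only through its logarithm. Since \eqref{eq:alg} implies \eqref{eq:thr} when $r\ge k/2$, any fixed rank fraction above one half suffices to attain the algebraic bound.

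Our second result is a matching lower bound (Theorem~\ref{thm:low}). Suppose that $r$, $k-r$ and $q$ are proportional to $k$, that \eqref{eq:thr} fails, and that $n\gg k^2$. Then there are instances, with full-spark matrices and the same sources, that are invisible to tests built from $k^{1/4}$ columns at a time. This covers the algebraic bound at every fixed rank fraction below one half. The theorem is unconditional for this class of tests. For general algorithms it is evidence of hardness and not a proof.

\subsection{Notation}

We write $\ab_j$ for column $j$ of $A$. The matrices $A_I$ and $X^I$ consist of the columns of $A$ and the rows of $X$ indexed by $I$. The range of $M$ is $R(M)$, the orthogonal projection onto it is $P_M$, and $\eb_i$ is the $i$-th coordinate vector. An unmarked norm is the Euclidean or the spectral norm. Vectors indexed by a subset of $\{1,\dots,n\}$ are extended by zeros when needed. Throughout, $S$ is the row support of $X$, and
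\[
k=|S|,\qquad r=\rank X\ge1,\qquad d=k-r\ge1 .
\]
Running times count exact arithmetic operations and eigendecompositions, as is usual for MUSIC. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The Subspace Penalty: A Review}

\subsection{The Rank Criterion}

Let $Y=AX$ with $q>k$. Let the $m-r$ columns of $Q$ be an orthonormal basis of $R(Y)^\perp$, and put
\[
B=Q^*A=[\bb_1,\dots,\bb_n].
\]
The kernel of $B_S$ is $R(X^S)$, so the $k$ columns of $B_S$ span only $d$ dimensions. By \cite[Theorem III.1]{ykb}, no other $k$ columns do so when \eqref{eq:alg} holds. SPL attaches a variance $\gamma_j\ge0$ to each column and penalizes a Schatten-$p$ proxy for the rank of $B\Gamma^{1/2}$, where $\Gamma={\rm diag}(\gammab)$. As $p\to0$, its update divides the energy of row $j$ by $\bb_j^*(B\Gamma B^*)^{-1}\bb_j$, the derivative of $\log\det(B\Gamma B^*)$. We keep a regularized form of this penalty, but we replace the row energies by weights that are learned separately.

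\subsection{Relation to Robust Subspace Recovery}

Finding $k$ out of $n$ points that lie in a $d$-dimensional subspace is the problem of robust subspace recovery. For points in general position, Hardt and Moitra \cite{hm} solve it in polynomial time if $k/n>d/(m-r)$, and Zhang \cite{zhang} obtains the same condition for Tyler's estimator. At $m=2k-r+1$ this requires the support to contain about half of all columns. Smaller fractions can be handled when the points are randomly perturbed \cite{bcpv}, or when the points in the subspace are independent samples from a suitable distribution \cite{ry,bk,dklpp}. Those results use a number of points that is superlinear in the dimension. Here $k/d$ may be as small as a constant, the fraction $k/n$ is unrestricted, and the matrix is chosen by an adversary.

\section{Spread Sources}

\subsection{Key Observation}

We first explain informally where \eqref{eq:thr} comes from. Suppose that $q=m$ and that the columns carry probability weights $w_j$. Unless some subspace holds too much weight, a linear map followed by normalization makes the weighted columns of $B$ nearly isotropic \cite{barthe,forster}. Every unit vector then has mean squared correlation about $1/(m-r)$ with them. The columns in $S$, however, still lie in $d$ dimensions. By the Welch bound \cite{welch}, their mean squared correlation with one another is at least $1/d-1/k$.

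Under \eqref{eq:thr}, a typical column in $S$ is therefore more correlated with the rest of $S$ than with the weighted population. We call such a column a {\em pivot}, and we use its correlations to move weight toward $S$. The argument applies again to the new weights, so about $\log(n/k)$ pivots should suffice, and so few can be guessed. Reweighting of this kind is standard \cite{clarkson,ahk}, as is guessing logarithmically many members of a hidden set \cite{fs}.

The argument fails if the correlation is carried by a few pairs of columns. Some hypothesis on $X$ is to be expected for another reason as well. If $X$ consists of $r-1$ coordinate vectors and one $(d+1)$-sparse vector, then \eqref{eq:mmv} reduces to an arbitrary single-vector problem.

\subsection{Spread Criteria}

Let $\Nc=R(X^S)^\perp\subset\Fd^S$. Its elements describe the linear dependencies among the nonzero rows of $X$.

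\begin{definition}
Let $s\ge1$ be an integer, $\theta>0$ and $0<\omega\le1$. The matrix $X$ is {\em $(s,\theta,\omega)$-spread} if there is a diagonal matrix $\Omega$ with entries $\omega_i\in[\omega,1]$ such that
\begin{equation}\label{eq:spread}
\|\cb_{S\setminus J}\|^2\ge\theta\|\cb\|_\infty^2\qquad\text{for all }\cb\in\Omega\Nc\text{ and all }J\subset S,\ |J|\le2s .
\end{equation}
\end{definition}

The definition does not involve $A$, and it depends on $X$ only through $R(X^S)$. The matrix $\Omega$ absorbs unequal source powers. The next lemma shows that \eqref{eq:spread} follows from a lower restricted isometry property of the {\em sources}.

\begin{lemma}\label{lem:rip}
Let $2s\le k$ and $0<h<1$. If all $2s\times2s$ principal submatrices of $P_{X^S}$ have eigenvalues at least $h$, then $X$ is $(s,h/(1-h),1)$-spread.
\end{lemma}
\begin{IEEEproof}
Let $\cb\in\Nc$ and $|J|\le 2s$. Since $\cb=(I-P_{X^S})\cb$, we have $\|\cb_J\|^2\le\|(I-P_{X^S})_{JJ}\|\,\|\cb\|^2\le(1-h)\|\cb\|^2$. Hence $\|\cb_{S\setminus J}\|^2\ge h\|\cb\|^2$. The same bound for singletons gives $\|\cb\|_\infty^2\le(1-h)\|\cb\|^2$.
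\end{IEEEproof}

\subsection{Gaussian Sources}

Consider the model
\begin{equation}\label{eq:model}
X^S=\Lambda GM,
\end{equation}
where $G\in\Rd^{k\times r}$ is standard Gaussian, $\Lambda$ is positive diagonal, and $M\in\Fd^{r\times N}$ has rank $r$. The sources simulated in \cite{ykb} are of this form.

\begin{proposition}\label{prop:gauss}
For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. If $C\log k\le r<k$, then with probability $1-o(1)$ as $k\to\infty$, the matrix \eqref{eq:model} is spread for all $\Lambda$ and $M$, with
\[
s=\left\lfloor\frac{cr}{\log(ek/r)}\right\rfloor,\qquad\theta=(1-\delta)\frac rd,\qquad\omega=\frac1{k^3\|\Lambda\|\|\Lambda^{-1}\|}.
\]
\end{proposition}
\begin{IEEEproof}
We have $\Nc=\Lambda^{-1}R(G)^\perp$. If $\Omega$ works for $\Lambda=I$, then $\Omega\Lambda/\|\Lambda\|$ works in general, so we take $\Lambda=I$. Then $\Nc$ is a uniformly random subspace of dimension $d$. We distinguish two cases, using a small constant $\kappa=\kappa(\delta)$.

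Suppose that $d<\kappa k$. We may write $\Nc=R(V)$ with $V\in\Rd^{k\times d}$ standard Gaussian. With probability $1-o(1)$, all rows $\vb^i$ of $V$ have norms in $[k^{-2},k]$. Put $\omega_i=\min_j\|\vb^j\|/\|\vb^i\|$. Then $\Omega\Nc=R(\bar V)$, where the rows of $\bar V$ are independent and uniform on the sphere of radius $\sqrt d$. By \cite[Theorem 4.6.1]{versh}, for any fixed set $J$ of rows, with probability at least $1-2e^{-t^2}$,
\[
\big|\,\|\bar V^J\zb\|-\sqrt{|J|}\,\big|\le C_0(\sqrt d+t)\quad\text{for all unit vectors }\zb,
\]
where $C_0$ is absolute. Take $t=\sqrt{\kappa k}$. Choose $c$ so small that $2s\le\kappa k$ and $\binom k{2s}\le e^{\kappa k/2}$, and apply the bound to $S$ and to all sets $J$ of size $2s$. If $\kappa$ is small enough, every $\cb=\bar V\zb$ satisfies $\|\cb_{S\setminus J}\|^2\ge(1-\delta)k\|\zb\|^2$. Since $\|\cb\|_\infty^2\le d\|\zb\|^2$, this proves \eqref{eq:spread}.

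Suppose that $d\ge\kappa k$. For a fixed unit vector $\zb$ and $0<t<1/2$, we have $|\zb^*P_G\zb-r/k|\le tr/k$ except with probability $2e^{-c_0t^2r}$, where $c_0$ is absolute \cite[Lemma 5.3.2]{versh}. Apply this on a $1/4$-net of the unit sphere of each coordinate subspace of dimension $2s$. There are at most $\binom k{2s}9^{2s}$ points, which is at most $e^{c_0t^2r/2}$ if $c$ is small in terms of $t$. Thus, with probability $1-o(1)$, Lemma~\ref{lem:rip} applies with $h=(1-2t)r/k$. Finally,
\[
\frac h{1-h}=\frac{(1-2t)r}{d+2tr}\ge\frac{1-2t}{1+2t/\kappa}\cdot\frac rd\ge(1-\delta)\frac rd
\]
for small $t$. In both cases we bounded singular values of real matrices, so the conclusions hold for complex $\cb$ too.
\end{IEEEproof}

\section{The Pivoted SPL Algorithm}

Throughout this section we make three assumptions.
\begin{itemize}
\item[(A1)] The columns of $A$ have norm at most $1$. For some $\sigma>0$ and $k<q\le n$, we have $\|A\zb\|\ge\sigma\|\zb\|$ whenever $\|\zb\|_0\le q$.
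\item[(A2)] $X$ is $(s,\theta,\omega)$-spread, and $\theta(q-r)\ge g^2k$ for some $g>1$.
\item[(A3)] $Q$ has $m-r$ orthonormal columns, and $B=Q^*A$ satisfies $\|B\zb\|\le\zeta\|\zb\|$ for all $\zb\in R(X)$.
\end{itemize}
After scaling, (A1) holds for some $\sigma$ exactly when every $q$ columns are independent. For noiseless data $\zeta=0$. If $Q$ is computed from an estimate of $R(AX)$, then $\zeta$ is at most $\sqrt k$ times the sine of the largest principal angle between the estimate and $R(AX)$.

We use the parameters
\[
\epsilon=\frac{\min\{g-1,1\}}8,\quad K=\frac{q-r}{1+\epsilon},\quad\tau=\frac{(1-2\epsilon)\theta}s,\quad T=\left\lfloor\frac{k\log(n/k)}{s(\log g-1+1/g)}\right\rfloor,
\]
and a regularization parameter $\eta>0$, which we assume to satisfy
\begin{equation}\label{eq:eta}
2\sqrt q\,\zeta\le\eta\le\frac{\epsilon^2\omega\sigma}{4q}.
\end{equation}

\subsection{Algorithm Description}

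A run of the algorithm is specified by a sequence of pivots $j_1,\dots,j_T\in\{1,\dots,n\}$. It starts from the weights $w_i=1/n$. In each round $t=0,\dots,T$ it performs Steps 1 and 2. If $t<T$, it then performs Step 3 with the pivot $j_{t+1}$.

\subsubsection{Step 1: Minimization with respect to $\gammab$}

Define
\[
\Psi(\gammab)=(I+B\Gamma B^*)^{-1},\qquad F_i(\gammab)=\frac{Kw_i}{\eta^2+\bb_i^*\Psi(\gammab)\bb_i}.
\]
Starting from $\gammab=0$, repeat $\gammab\leftarrow F(\gammab)$ until $F(\gammab)\le(1+\epsilon)\gammab$ entrywise. Then set $\Psi=\Psi(\gammab)$. The fixed points of $F$ are the stationary points of
\[
\log\det(I+Q^*A\Gamma A^*Q)+\sum_i\left(\eta^2\gamma_i-Kw_i\log\gamma_i\right),
\]
whose first term is the subspace penalty. The iteration is also that of a regularized M-estimator of scatter \cite{ollila}.

\subsubsection{Step 2: Estimation of the support}

For a set $I$ with $|I|>r$, let $\Zc_I$ be the span of eigenvectors of $B_I^*B_I$ for its $r$ smallest eigenvalues. Let $I$ consist of the $q$ indices with the smallest $\bb_i^*\Psi\bb_i$. Record as a {\em candidate} the $k$ indices in $I$ with the largest $\|P_{\Zc_I}\eb_i\|$.

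\subsubsection{Step 3: Update of the weights}

Given the pivot $j$, compute for all $i$
\begin{equation}\label{eq:rho}
\yb_j=\frac{\Psi\bb_j}{\sqrt{\bb_j^*\Psi\bb_j}},\qquad\rho_i=\frac{|\bb_i^*\yb_j|^2}{\eta^2+\bb_i^*\Psi\bb_i},\qquad\phi_i=\min\{1,\rho_i/\tau\},
\end{equation}
with $\yb_j=0$ if $\bb_j=0$. Multiply each $w_i$ by $1+(g-1)\phi_i$, and normalize the weights to sum to one.

The deterministic algorithm performs all $n^T$ runs, and the randomized algorithm performs independent random runs. Both return the candidate $I$ that minimizes $e(I)$, the square root of the $r$-th smallest eigenvalue of $B_I^*B_I$. For $|I|=k$, the equation $e(I)=0$ is the rank criterion $\rank(Q^*A_I)\le k-r$.

\subsection{Properties of the Iteration}

Let $r<|I|\le q$. The vectors $\zb\in\Fd^I$ with $A\zb\in R(Q)$ form a subspace of codimension at most $r$, on which $\|B\zb\|=\|A\zb\|\ge\sigma\|\zb\|$. Therefore
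\begin{equation}\label{eq:gap}
B_I^*B_I\text{ has at least }|I|-r\text{ eigenvalues that are at least }\sigma^2 .
\end{equation}
We will also use $\theta\ge k/q$, which follows from (A2). In a given round, call column $i$ {\em short} if
\[
\bb_i^*\Psi\bb_i\le\lambda^2,\qquad\text{where }\lambda=\sigma\sqrt{\epsilon/(2k)} .
\]

\begin{lemma}\label{lem:step1}
Step 1 ends after $O(n\epsilon^{-1}\log(1/\eta))$ iterations. At its end, fewer than $q$ columns are short, and every pivot satisfies
\begin{equation}\label{eq:avg}
\sum_{i=1}^n w_i\phi_i\le\frac s{gk}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $F$ is entrywise nondecreasing in $\gammab$. Since we start from $0$, the iterates are nondecreasing, so each satisfies $\gammab\le F(\gammab)$. After the first iteration, $\gamma_i$ lies between $Kw_i/(1+\eta^2)$ and $Kw_i/\eta^2$. Each further iteration multiplies some coordinate by more than $1+\epsilon$. This bounds the number of iterations.

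For a pivot with $\bb_j\ne0$, the stopping rule gives
\[
K\sum_iw_i\rho_i=\sum_iF_i(\gammab)|\bb_i^*\yb_j|^2\le(1+\epsilon)\,\yb_j^*B\Gamma B^*\yb_j\le(1+\epsilon)\,\yb_j^*\Psi^{-1}\yb_j=1+\epsilon .
\]
Since $\epsilon\le1/8$, we have $(1+\epsilon)^2/(1-2\epsilon)\le1+8\epsilon\le g$. Hence, by (A2),
\[
\sum_iw_i\phi_i\le\frac{1+\epsilon}{K\tau}=\frac{(1+\epsilon)^2}{1-2\epsilon}\cdot\frac s{\theta(q-r)}\le\frac s{gk}.
\]

To count the short columns, note that $0\prec\Psi\preceq I$ and
\begin{equation}\label{eq:trace}
\Tr(I-\Psi)=\sum_i\gamma_i\bb_i^*\Psi\bb_i\le\sum_iF_i(\gammab)\,\bb_i^*\Psi\bb_i\le K .
\end{equation}
Suppose that $J$ is a set of $q$ short columns. By \eqref{eq:gap}, $B_JB_J^*\succeq\sigma^2\Pi$ for an orthogonal projection $\Pi$ of rank $q-r$. Using $q\le k(q-r)$, we get
\[
\Tr(\Psi\Pi)\le\sigma^{-2}\Tr(B_J^*\Psi B_J)\le q\lambda^2/\sigma^2\le\epsilon(q-r)/2 .
\]
Thus $\Tr(I-\Psi)\ge\Tr((I-\Psi)\Pi)\ge(1-\epsilon/2)(q-r)>K$, which contradicts \eqref{eq:trace}.
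\end{IEEEproof}

The next lemma replaces the Welch bound of Section III-A. It gives $\phi_i$ a mean of at least $s/k$ on the support, to be compared with \eqref{eq:avg}.

\begin{lemma}\label{lem:pivot}
If some column in $S$ is not short, then at least $s$ pivots satisfy $\sum_{i\in S}\phi_i\ge s$.
\end{lemma}
\begin{IEEEproof}
For $i\in S$, put $\beta_i=\omega_i\sqrt{\bb_i^*\Psi\bb_i}$. Fix $j\in S$ with $\beta_j>0$, and let $\cb=\Omega B_S^*\yb_j$. Then $c_j=\beta_j$, and $|c_i|\le\beta_i$ by the Cauchy--Schwarz inequality. Since $\Psi\preceq I$, we have $\|\yb_j\|\le1$. By (A3), the projection of $B_S^*\yb_j$ onto $R(X^S)$ therefore has norm at most $\zeta$. Hence $\cb$ is within distance $\zeta$ of $\Omega\Nc$. For $|J|\le2s$, it follows from \eqref{eq:spread}, \eqref{eq:eta} and $\theta\ge1/q$ that
\begin{equation}\label{eq:tail}
\|\cb_{S\setminus J}\|\ge\sqrt\theta\,(\beta_j-\zeta)-\zeta\ge\sqrt\theta\,(\beta_j-\eta).
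\end{equation}

Let $J_0\subset S$ index the $s$ largest $\beta_i$, and let $\beta_*$ be the smallest of these. By hypothesis, $\max_i\beta_i>\omega\lambda\ge2\eta$. Apply \eqref{eq:tail} to the maximizing index, with $J=J_0$. The left side is at most $\sqrt k\beta_*$, so
\[
\beta_*\ge\sqrt{\frac\theta k}\cdot\frac{\omega\lambda}2\ge\frac{\omega\lambda}{2\sqrt q}\ge\frac{\omega\sigma\sqrt\epsilon}{4q}\ge\frac\eta\epsilon .
\]

Now let $j$ be any element of $J_0$. For $i\in S\setminus J_0$ we have $\beta_i\le\beta_j$ and $\eta\le\epsilon\beta_j$, so that
\[
\rho_i=\frac{|c_i|^2}{\omega_i^2\eta^2+\beta_i^2}\ge\frac{|c_i|^2}{(1+\epsilon^2)\beta_j^2}.
\]
Let $J_1=\{i\in S:\rho_i\ge\tau\}$. If $|J_1|\ge s$, the claim holds. Otherwise, \eqref{eq:tail} with $J=J_0\cup J_1$ gives
\[
\sum_{i\in S}\phi_i\ge\frac1\tau\sum_{i\in S\setminus J}\rho_i\ge\frac\theta\tau\cdot\frac{(1-\epsilon)^2}{1+\epsilon^2}\ge\frac{(1-2\epsilon)\theta}\tau=s .
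\]
So every element of $J_0$ is a suitable pivot.
\end{IEEEproof}

The second part of the following lemma is a stable form of \cite[Theorem III.1]{ykb}.

\begin{lemma}\label{lem:extract}
If all columns in $S$ are short, then the candidate of Step 2 is $S$. Moreover, if \eqref{eq:alg} holds, then $e(S)\le\zeta<e(S')$ for every set $S'\ne S$ of size $k$.
\end{lemma}
\begin{IEEEproof}
We first bound $h_i=\|P_X\eb_i\|^2$ from below for $i\in S$. The vector $P_\Nc\eb_i$ has $i$-th entry $1-h_i$, and its other entries have squared norm $h_i(1-h_i)$. Applying \eqref{eq:spread} to $\Omega P_\Nc\eb_i$ with $J=\{i\}$ gives $h_i(1-h_i)\ge\theta\omega^2(1-h_i)^2$. Thus $h_i\ge\omega^2\theta/(1+\theta)$. With \eqref{eq:eta}, this yields
\begin{equation}\label{eq:nu}
\|P_X\eb_i\|\ge\nu:=\frac\omega{\sqrt{2q}}>\frac{2\zeta}\sigma\qquad(i\in S).
\end{equation}

Next, let $r<|I|\le q$. By \eqref{eq:gap}, $\dist(\zb,\Zc_I)\le\|B\zb\|/\sigma$ for all $\zb\in\Fd^I$. Suppose that $\Zc\subset\Fd^I$ is an $r$-dimensional subspace on which $\|B\zb\|\le\zeta\|\zb\|$. Since $\Zc$ and $\Zc_I$ have the same dimension,
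\begin{equation}\label{eq:proj}
\|P_\Zc-P_{\Zc_I}\|\le\zeta/\sigma .
\end{equation}

By Lemma~\ref{lem:step1}, the set $I$ of Step 2 contains every short column. If $S\subset I$, we may take $\Zc=R(X)$ in \eqref{eq:proj}. By \eqref{eq:nu}, $\|P_{\Zc_I}\eb_i\|$ is then above $\nu/2$ on $S$ and below $\nu/2$ on $I\setminus S$. This proves the first claim.

The bound $e(S)\le\zeta$ follows from (A3). Suppose that $e(S')\le\zeta$ for some $S'\ne S$ of size $k$. We construct a set $I\supset S'$ and a unit vector $\zb\in R(X)$ supported in $I$.
\begin{itemize}
\item If $|S\setminus S'|\le d+1$, take $I=S\cup S'$ and $\zb=P_X\eb_i/\|P_X\eb_i\|$ for some $i\in S\setminus S'$. Then $z_i\ge\nu$.
\item Otherwise, choose $J\subset S\setminus S'$ of size $d+1$ and take $I=S'\cup J$. Since $|S\setminus J|=r-1$, some unit vector $\zb\in R(X)$ is supported in $J$.
\end{itemize}
In both cases $|I|\le2k-r+1\le q$ and $\dist(\zb,\Zc_{S'})\ge\nu$. But $\dist(\zb,\Zc_I)\le\zeta/\sigma$, and \eqref{eq:proj} applies to $\Zc=\Zc_{S'}$. Hence $\dist(\zb,\Zc_{S'})\le2\zeta/\sigma<\nu$, a contradiction.
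\end{IEEEproof}

\subsection{Recovery Guarantee}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and \eqref{eq:eta}. Then $S$ is a candidate in at least a fraction $(s/n)^T$ of the $n^T$ runs. If \eqref{eq:alg} also holds, the deterministic algorithm returns $S$, and $\lceil(n/s)^T\log(1/\xi)\rceil$ random runs return $S$ with probability at least $1-\xi$. The cost of a run is polynomial in $m$, $n$, $T$, $1/\epsilon$ and $\log(1/\eta)$.
\end{theorem}
\begin{IEEEproof}
Consider the potential $\Phi=\sum_{i\in S}\log w_i$. It starts at $-k\log n$. By the inequality of arithmetic and geometric means, it never exceeds $-k\log k$.

Suppose that some column in $S$ is not short and that the pivot is one of those in Lemma~\ref{lem:pivot}. By concavity, $\log(1+(g-1)\phi)\ge\phi\log g$ for $0\le\phi\le1$. Using \eqref{eq:avg}, we see that Step 3 increases $\Phi$ by at least
\[
\log g\sum_{i\in S}\phi_i-k(g-1)\sum_{i=1}^nw_i\phi_i\ \ge\ s\left(\log g-1+\frac1g\right)>0 .
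\]
By the definition of $T$, there cannot be $T+1$ such increases in succession from the initial weights. A run that picks these pivots whenever they are needed therefore reaches a round $t\le T$ in which all columns in $S$ are short. A uniformly random run does so with probability at least $(s/n)^T$. The remaining claims follow from Lemmas~\ref{lem:extract} and \ref{lem:step1}.
\end{IEEEproof}

By \eqref{eq:eta}, the algorithm tolerates a subspace error up to $\zeta=\epsilon^2\omega\sigma/(8q^{3/2})$, which is linear in $\sigma$. For noiseless data under \eqref{eq:alg}, the values of $\sigma$ and $\omega$ need not be known: one halves $\eta$ until a candidate with $e(I)=0$ appears. For a rational matrix $A$, the quantity $\log(1/\sigma)$ is bounded by a polynomial in the length of the input.

\begin{corollary}\label{cor:main}
Fix $\delta,\alpha\in(0,1)$, and let $C\log k\le r<k$ for a suitable $C=C(\delta)$. With probability $1-o(1)$ over $G$, the following holds simultaneously for all $m$ and $n$, all supports $S$, all sources \eqref{eq:model}, and all matrices $A$ that satisfy (A1) with
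\begin{equation}\label{eq:margin}
r(q-r)\ge(1+\delta)k(k-r).
\end{equation}
\begin{enumerate}
\item Assumption (A2) holds with $1/\epsilon=O(1)$ and $T=O\big(\frac kr\log\frac{ek}r\log\frac nk\big)$.
\item If $r\ge\alpha k$, then $s\ge ck$ and $T=O\big(\log(n/k)/\log(2q/k)\big)$.
\end{enumerate}
The constants depend only on $\delta$ and $\alpha$. If $r\ge(1/2+\delta)k$, then \eqref{eq:alg} implies \eqref{eq:margin}. In that case pivoted SPL solves \eqref{eq:mmv} at the algebraic bound with $n^{O(\log(n/k))}$ runs.
\end{corollary}
\begin{IEEEproof}
Apply Proposition~\ref{prop:gauss} with $\delta/4$, and put $g^2=\theta(q-r)/k$. By \eqref{eq:margin}, $g^2\ge1+\delta/2$, and hence $\log g-1+1/g\ge c\log(2g)$. This gives the first claim. If $r\ge\alpha k$, then $g^2\ge\frac34\alpha(q-r)/(k-r)\ge\frac34\alpha q/k$. So $\log(2g)\ge c\log(2q/k)$, which gives the second claim. Finally, \eqref{eq:alg} says that $q-r>2d$, and then $r(q-r)>(1+2\delta)kd$ for $r\ge(1/2+\delta)k$.
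\end{IEEEproof}

For $r\ge\alpha k$, the number of runs is thus polynomial if $n=O(k)$, and also if $q\ge k^{1+a}$ and $n\le k^b$ for constants $a,b>0$. When $n=O(k)$, a constant number of random runs suffices. Note also that \eqref{eq:thr} reads $q>k+(k-r)^2/r$. Above half rank this is weaker than \eqref{eq:alg}. In the range between the two bounds the solution need not be unique, and the candidates include the support of every solution that satisfies (A2).

\section{Sharpness of the Threshold}

\subsection{Tests of Low Column Degree}

Let $Y$ consist of the first $r$ columns of the $m\times m$ identity matrix. Let $\Qd$ be the law of a standard Gaussian matrix $A\in\Rd^{m\times n}$. Under $\Qd$, almost surely, $AX=Y$ has no solution with $\|X\|_0<m$. A recovery algorithm therefore distinguishes $\Qd$ from any law $\Pd$ under which it finds a solution with $k<m$ nonzero rows.

A function of $A$ has {\em column degree} at most $\ell$ if it is a sum of functions in $L^2(\Qd)$, each depending on at most $\ell$ columns. Define
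\[
{\rm Adv}_\ell=\sup_f\frac{|\Ed_\Pd f-\Ed_\Qd f|}{\sqrt{{\rm Var}_\Qd f}},
\]
where $f$ ranges over the nonconstant functions of column degree at most $\ell$. Following Hopkins \cite{hopkins} and Kunisky \cite{kunisky}, the convergence ${\rm Adv}_\ell\to0$ is taken as evidence that testing needs time exponential in about $\ell$. This inference is a heuristic with known exceptions \cite{buhai,jv}. The exception of Jia and Vijayaraghavan \cite{jv} concerns subspace recovery, where polynomials miss linear dependencies among a few points. Our class contains all polynomials of degree $\ell$, and it also contains arbitrary rank and singular value tests on $\ell$ columns.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:low}
Fix $\alpha\in(0,1/2)$ and $\mu>1$. Let $k\to\infty$ with $\alpha k\le r\le(1-\alpha)k$, $k<m\le\mu k$ and $n>m$. There is a law $\Pd$ with the following properties, where the constants depend only on $\alpha$ and $\mu$.
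\begin{enumerate}
\item The equation $AX=Y$ has a solution with $k$ nonzero rows, and the law of $R(X^S)$ is within total variation $o(1)$ of that of $R(G)$ in \eqref{eq:model}. With probability $1-o(1)$, a multiple of $A$ satisfies (A1) with $q=m$ and $\log(1/\sigma)=O(m^2\log n)$.
\item If $r(m-r)\le k(k-r)$ and $n/k^2\to\infty$, then ${\rm Adv}_\ell\to0$ for $\ell\le k^{1/4}$.
\item If $n\ge k^C$, then ${\rm Adv}_\ell\to0$ for $\ell\le\min\{c\log n,k^{1/4}\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We plant a random tight frame, for which the Welch bound is nearly an equality. Let
\[
D=\max\{m-r,\lceil dk/r\rceil\},\qquad\Delta=D-dk/r .
\]
Then $d<D\le Ck$ and $0\le\Delta\le Ck$. In part 2 we have $\Delta<1$.

Choose $S$ uniformly among the sets of size $k$. Let $V\in\Rd^{k\times d}$ and $O\in\Rd^{D\times d}$ be independent, uniformly random matrices with orthonormal columns, where the rows of $V$ are indexed by $S$. Define $W\in\Rd^{D\times n}$ by
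\[
W_S=\sqrt{Dk/d}\;OV^*,
\]
with independent standard Gaussian columns outside $S$. Let $B$ consist of the first $m-r$ rows of $W$. Let $A$ consist of $r$ independent standard Gaussian rows placed above $B$. The law $\Pd$ will be this law conditioned on an event $\mathcal G$ of probability $1-o(1)$ that depends only on $V$. It is enough to prove part 1 before conditioning.

{\em Step 1: The planted instance.} Since $m-r>d$, the kernel of $B_S$ is almost surely $R(V)^\perp$, a uniformly random subspace of dimension $r$. The matrix $A_S$ maps this subspace onto $R(Y)$ almost surely. This gives the solution $X$.

For a set $I$ of $m$ columns, choose $I'\subset I$ of size $m-r$ with at most $d$ elements in $S$. Up to sign, $\det A_I$ is $\det B_{I'}$ times the determinant of a Schur complement. Given the other entries, this complement is a shifted $r\times r$ standard Gaussian matrix. Apply Gram--Schmidt to both determinants, starting with the columns in $S$. This bounds $|\det A_I|$ from below by a product of at most $2m$ factors. A Gaussian column contributes the modulus of a conditionally Gaussian variable of unit variance. A column in $I'\cap S$ contributes two factors, one from $V$ and one from $O$. Each of these is conditionally the modulus of a coordinate of a uniform unit vector of dimension $O(k)$. Every factor is therefore below $x$ with probability $O(\sqrt k\,x)$. A union bound with $x=n^{-2m}$ shows that, with probability $1-o(1)$, $|\det A_I|\ge n^{-4m^2}$ for all $I$. Since also $\|A\|\le n$ with probability $1-o(1)$, part 1 follows.

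{\em Step 2: The event $\mathcal G$.} For a set $J$ of size $t$ with $1\le t\le k^{1/4}$, put $E_J=W_J^*W_J/D-I$. Let $\mathcal E_J$ be the event
\[
\|E_J\|_F^2\le C_1\,t(t+\log k)/k ,
\]
where $C_1$ is a large constant. For $J\subset S$ we have $E_J=(k/d)(VV^*)_{JJ}-I$.

Regard $V$ as the first $d$ columns of a uniform element of $SO(k)$. A function on this group that is $L$-Lipschitz for the Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cku^2/L^2}$ \cite[Theorem 5.2.7]{versh}. Each entry of $E_J$ has mean zero and is $(2k/d)$-Lipschitz, so $\Ed\|E_J\|_F^2\le Ct^2/k$. The function $\|E_J\|_F$ is $(2k/d)$-Lipschitz as well. Hence $\mathcal E_J$ fails with probability at most $k^{-2t}$. Let $\mathcal G$ be the intersection of these events over all $J\subset S$ with $1\le|J|\le k^{1/4}$. Its probability is $1-O(1/k)$.

{\em Step 3: The law of a few planted columns.} Fix $S$ and $J\subset S$ with $|J|=t\le k^{1/4}$. Let $L_J$ be the density of $W_J$, before conditioning, with respect to the standard Gaussian law. Both laws are invariant under left multiplication by orthogonal matrices, so $L_J$ is the ratio of the two densities of $E=E_J$. We compare them by an expansion like the one used for Wishart matrices in \cite{bder}.

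The matrix $(VV^*)_{JJ}$ has the matrix beta distribution with parameters $d/2$ and $r/2$, whereas a Gaussian Gram matrix is Wishart \cite[Theorems 3.3.1 and 3.2.1]{muirhead}. The two densities of $E$ are thus proportional to
\[
\det(I+E)^{\frac{d-t-1}2}\det\Big(I-\frac drE\Big)^{\frac{r-t-1}2}\qquad\text{and}\qquad\det(I+E)^{\frac{D-t-1}2}e^{-\frac D2\Tr E}.
\]
Consequently $\log L_J=a+\sum_x\psi(x)$, where $a$ does not depend on $E$, the sum is over the eigenvalues of $E$, and
\[
2\psi(x)=(d-D)\log(1+x)+(r-t-1)\log(1-dx/r)+Dx .
\]
On $\mathcal E_J$ all eigenvalues are $O(k^{-1/4})$. Since $d+d^2/r=dk/r$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
2\psi(x)=\frac{(t+1)d}r\,x+\frac12\left(\Delta+\frac{(t+1)d^2}{r^2}\right)x^2+O(k|x|^3).
\end{equation}
The threshold enters here: in part 2, the terms of order $k$ in the coefficient of $x^2$ cancel. For large $k$ we have $t+\log k\le2k^{1/4}$, so on $\mathcal E_J$,
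\begin{align*}
\Big|\sum_x\psi(x)\Big|&\le C\left(t^{3/2}\|E\|_F+(\Delta+t)\|E\|_F^2+k\|E\|_F^3\right)\\
&\le H_t:=Ct\left(1+\frac{\Delta(t+\log k)}k\right).
\end{align*}

Under the Gaussian law, $\Ed\|E\|_F^2=t(t+1)/D$, so $\mathcal E_J$ has probability at least $1/2$ by Markov's inequality. As $L_J$ integrates to one, we get $e^{a-H_t}\le2$. Therefore $L_J\le2e^{2H_t}$ on $\mathcal E_J$. The event $\mathcal G$ implies $\mathcal E_J$ and has probability at least $1/2$. Thus, after conditioning, the density of $W_J$ is at most $4e^{2H_t}$ everywhere. Deleting rows and appending independent Gaussian rows preserves this bound, so it holds for $A_J$ too.

{\em Step 4: Summation.} Let $f$ have column degree at most $\ell\le k^{1/4}$. Apply the Hoeffding decomposition under $\Qd$ to each of its summands. This gives
\[
f=\Ed_\Qd f+\sum_{1\le|J|\le\ell}f_J,\qquad{\rm Var}_\Qd f=\sum_J\|f_J\|^2,
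\]
where the norms are those of $L^2(\Qd)$. Here $f_J$ depends only on $A_J$ and has mean zero in each column of $A_J$. The decomposition also holds $\Pd$-almost surely, because by Step 3 any $\ell$ columns have a bounded density.

Condition on $S$. If $J\not\subset S$, then some column of $A_J$ is Gaussian and independent of the rest, so $f_J$ has mean zero. If $J\subset S$, then Step 3 and the Cauchy--Schwarz inequality bound the modulus of the mean by $2e^{H_{|J|}}\|f_J\|$. The event $J\subset S$ has probability at most $(k/n)^{|J|}$. A second use of the Cauchy--Schwarz inequality yields
\[
{\rm Adv}_\ell^2\le4\sum_{t=1}^\ell\binom nt\Big(\frac kn\Big)^{2t}e^{2H_t}\le4\sum_{t=1}^\ell\left(\frac{k^2e^{2H_t/t}}n\right)^t .
\]
In part 2, $H_t/t$ is bounded, so the sum is $O(k^2/n)$. In part 3, $e^{2H_t/t}\le(ke^\ell)^{C_2}$ for a constant $C_2$. The sum then tends to zero if $n\ge k^{3(C_2+2)}$ and $\ell\le(\log n)/(3C_2)$.
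\end{IEEEproof}

The first hypothesis of part 2 is exactly the negation of \eqref{eq:thr} for $q=m$. At the algebraic bound $m=2k-r+1$ it reads $r\le d(k-2r)$, which holds for every $r<k/2$. Part 3 applies on both sides of the threshold. It suggests that the logarithmic exponent in Corollary~\ref{cor:main} cannot be avoided when $m=O(k)$ and $n$ is a large power of $k$.

\section{Conclusion}

We have shown that the rank criterion behind SPL can be minimized globally for every sensing matrix with enough independent columns, provided that the sources are spread. For Gaussian sources the number of independent columns required is given by \eqref{eq:thr}, up to an arbitrarily small relative margin. The algebraic bound is attained above half rank, in polynomial time for $n=O(k)$ and in quasi-polynomial time in general. Tests of low column degree fail on the other side of the same threshold.

Several limitations remain. The lower bound is not a reduction from a standard hard problem. It requires $n\gg k^2$, and the threshold may be lower for smaller $n$. It also uses a sensing matrix that is correlated with the sources, so it does not address sources drawn independently of $A$. On the algorithmic side, the constants in $T$ are large, and we make no claim about the original SPL iteration or about practical performance. Using the row energies of SPL to propose the pivots is a natural way to try to make the method practical.

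\end{document}
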